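# On the worst-case efficiency of derivative-free methods and finite differences in high dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper examines Powell's expectation that the best derivative-free methods would not be those that approximate gradients. We count exact function values in the worst case, when the dimension $n$ is large and the budget is a fixed multiple of $n$.

For deterministic methods on convex functions with Lipschitz gradient, the expectation fails. If $t$ is not an integer and $n\to\infty$, the smallest error that can be guaranteed with $tn$ values tends to the smallest error that can be guaranteed with $\lfloor t\rfloor$ gradients. This holds for every condition number. It follows from a theorem that transfers Krylov-type lower bounds to function values with no asymptotic loss in the constants, and which also covers nonconvex functions.

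For randomized methods the expectation holds. We give an interpolation method whose expected error on every $L$-smooth convex function with a minimizer within distance $R$ is at most $(0.85+o(1))LR^2/t^2$, as $n\to\infty$ and then $t\to\infty$. The optimal constant is 1 for deterministic methods, and also for methods that only use whole gradients. For sufficiently ill-conditioned strongly convex problems, the method improves the optimal linear rate as well.

## 1 Introduction

We consider the problem
$$\min_{x\in\mathbf R^n} f(x)$$
when exact values of $f$ are available but its derivatives are not. One may then spend $n+1$ values on a finite-difference gradient and apply a gradient method. Alternatively, one may let each new value influence the search at once.

Conn, Scheinberg and Toint (1996) motivate their theory of interpolation methods by the prediction of Powell (1974) that the second approach would prove the better one. His evidence came from one variable, where the secant method gains more per function value than Newton's method with differences. Their theory establishes convergence but does not compare the two approaches. Later complexity bounds give them the same order of cost on smooth convex problems, so the comparison can only be decided by sharp constants.

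We make this comparison when $n$ is large and the budget would pay for a fixed number of gradients. For $\mu<L$, let $\mathcal F_{\mu,L}$ be the class of continuously differentiable functions $f$ for which both $f-\frac\mu2\|\cdot\|^2$ and $\frac L2\|\cdot\|^2-f$ are convex. Except in Theorem 1 and Corollary 4, we make the following assumptions, with $\mu$, $L$ and $R$ known.

**A.1** The function $f$ belongs to $\mathcal F_{\mu,L}$, where $0\le\mu<L$. We write $q=\mu/L$.

**A.2** It has a minimizer $x_*$ with $\|x_*\|\le R$.

The *error* of a point $x$ is $f(x)-f(x_*)$ if $q=0$, and $\|x-x_*\|^2$ if $q>0$. A *deterministic method* chooses each evaluation point, and finally its output, as an arbitrary function of the values already obtained. Its points may lie anywhere in $\mathbf R^n$. A *randomized method* may also use random numbers that are independent of $f$.

Let $E_k$ be the best error that can be guaranteed with $k$ gradients in high dimension. Under (A.1) and (A.2) we prove two results.

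- For fixed $k$ and large $n$, the optimal error of deterministic methods is arbitrarily close to $E_k$ for every budget from $k(n+1)$ to $(k+1)(n-O(\log n))$ values (Theorem 3). Finite differences are thus asymptotically optimal, including the constant, among all deterministic methods.
- For large fixed $k$ and large $n$, a randomized interpolation method has expected error below $0.86E_k$ after $k(n+4)$ values, provided that $q$ is zero or sufficiently small (Theorem 7 and Corollary 8).

Section 2 reviews earlier work, and Section 3 treats deterministic methods. The randomized method is described in Section 4 and analyzed in Section 5. Section 6 states the limits of the results.

## 2 Earlier contributions

### 2.1 Methods based on gradients

Define $A_0=0$ and
$$A_{j+1}=\frac{\big(\sqrt{1+qA_j}+\sqrt{1+A_j}\big)^2}{(1-q)^2},\qquad 
E_k=\begin{cases}\dfrac{2LR^2}{(1+\sqrt{1+2A_k})^2}&\text{if }q=0,\\[2ex] \dfrac{R^2}{1+qA_k}&\text{if }q>0.\end{cases}\tag{2.1}$$
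We use the following published result. *Under (A.1) and (A.2), there is a method that evaluates $k$ gradients and has error at most $E_k$. Its evaluation points and its output are fixed linear combinations of the earlier gradients.* This is due to Kim and Fessler (2016) for $q=0$ and to Taylor and Drori (2023) for $q>0$. Drori (2017) and Drori and Taylor (2022) proved that no deterministic gradient method does better in high dimension.

If $q=0$, then $A_k\sim k^2$. If $q>0$, then
$$\sqrt{1+qA_{j+1}}=\frac{\sqrt{1+qA_j}+q\sqrt{1+A_j}}{1-q}\le\frac{\sqrt{1+qA_j}}{1-\sqrt q}.$$
Hence
$$E_k\sim LR^2/k^2\quad(q=0),\qquad E_k\ge(1-\sqrt q)^{2k}R^2\quad(q>0).\tag{2.2}$$

### 2.2 Methods based on function values

Chaudhry and Scheinberg (2025) and Chaudhry, Scheinberg and Sun (2026) give complexity bounds for interpolation trust-region methods. The accelerated random search of Nesterov and Spokoiny (2017) has the same order of cost as accelerated finite-difference methods, but its guarantee does not improve on (2.1).

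Several lower bounds for exact values are recent. Kerger (2026) treats nonsmooth convex functions, and Xia and Yuan (2026) treat nonconvex ones. Dorn et al. (2026) show that randomized methods need at least $(n/4096)\min[n,\sqrt{LR^2/\epsilon}]$ values to reach an error $\epsilon\le LR^2/32$ with probability $2/3$ when $q=0$.

The work closest to Section 3 is that of Wu et al. (2026a, 2026b). They obtain nearly optimal orders for deterministic methods with bounded evaluation points, using a smoothed chain whose later directions are hidden exactly. These bounds leave at least a constant factor undetermined, and so do not settle Powell's comparison.

### 2.3 Borrowed ideas

The resisting oracle of Section 3 descends from Nemirovski and Yudin (1983). The use of random rotations and of functions that ignore small coordinates follows Woodworth and Srebro (2017) and Carmon et al. (2020). We hide the coordinates with a logarithmic cutoff, a standard device in analysis, and this is what preserves the constants. Lemma 2 rederives the examples of Drori and of Drori and Taylor in the form we need.

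In Sections 4 and 5, the momentum and the potential function follow Nesterov (2004), Kim and Fessler (2016) and Van Scoy, Freeman and Lynch (2018). Moving between two blocks of evaluations is the Gauss–Seidel idea. The correction for the resulting bias is analogous to the Onsager term of Donoho, Maleki and Montanari (2009).

## 3 The best deterministic method

### 3.1 From gradients to function values

For a differentiable function $F$ on $\mathbf R^D$, define its *Krylov spaces* by
$$K_0=\{0\},\qquad K_{j+1}=\operatorname{span}\big(K_j\cup\nabla F(K_j)\big).$$
These spaces do not change if $F$ is multiplied by a positive constant, or if a multiple of $\|\cdot\|^2$ is added to it.

Fix $\nu\in(\mu,L)$. For an $n\times D$ matrix $V$ with orthonormal columns, we write
$$F_V(x)=F(V^Tx)+\tfrac\nu2\big(\|x\|^2-\|V^Tx\|^2\big),\qquad \rho(x)=\sqrt{1+\|x\|^2}.$$

**Theorem 1** *Let $F\in\mathcal F_{\mu,L}$ be defined on $\mathbf R^D$, where $\mu$ may be negative. Let $k\ge0$ and $\epsilon>0$. There are a constant $C$, independent of $n$, and functions $f_V\in\mathcal F_{\mu,L}$ satisfying*
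$$|f_V-F_V|\le\epsilon\rho^2,\qquad \|\nabla f_V-\nabla F_V\|\le\epsilon\rho\quad\text{on }\mathbf R^n,\tag{3.1}$$
*such that the following statements hold for all large $n$.*

*(i) For every deterministic method that uses at most $(k+1)(n-C\log n)$ values, there is a $V$ for which its output $x$ on $f_V$ satisfies $V^Tx\in K_k$.*

*(ii) Suppose that a randomized method evaluates $f_V$ and $\nabla f_V$ at $k$ points, and that $V$ is uniformly random. With probability at least $1-\epsilon$, its output satisfies $\operatorname{dist}(V^Tx,K_k)\le\epsilon\rho(x)$.*

**Proof.** Choose coordinates in $\mathbf R^D$ so that each $K_j$ is a coordinate subspace. Let $P_j$ be the orthogonal projector onto $K_j$, and let $d_j(y)=\|y-P_jy\|$. Put
$$F^\circ=F-\tfrac\nu2\|\cdot\|^2,\qquad F_j=F^\circ\circ P_{j+1}\quad(0\le j\le k),\qquad F_{k+1}=F^\circ.$$
All these functions lie in $\mathcal F_{\mu-\nu,L-\nu}$, because $\mu-\nu<0<L-\nu$. On $K_j$, both $F_j$ and $F_{j+1}$ have the same value and gradient as $F^\circ$. Therefore
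$$|F_j-F_{j+1}|=O(d_j^2),\qquad\|\nabla F_j-\nabla F_{j+1}\|=O(d_j).\tag{3.2}$$
Implied constants in this proof depend only on $F,\mu,\nu,L$ and $k$.

*The cutoffs.* Fix a smooth even function $b$ that vanishes on $[-\frac12,\frac12]$, has positive derivative on $(\frac12,\infty)$, and satisfies $b(1)=1$. For $y\notin K_j$, define $M_j(y)>0$ by
$$\sum_i b\big(y_i/M_j(y)\big)=1,$$
where the sum is over the coordinates outside $K_j$. Set $M_j=0$ on $K_j$. The function $M_j$ is positively homogeneous of degree one and smooth off $K_j$, and
$$\|y-P_jy\|_\infty\le M_j(y)\le2\|y-P_jy\|_\infty,\qquad M_{j+1}\le M_j.$$

Let $\bar\chi$ be smooth and nonincreasing, equal to 1 on $(-\infty,-1]$ and to 0 on $[0,\infty)$. For a small $\vartheta\in(0,\epsilon)$, put
$$\chi(t)=\bar\chi\big(\vartheta\log(t/\vartheta)\big),\qquad \chi(0)=1,\qquad \eta=\tfrac12\vartheta e^{-1/\vartheta}.$$
Then $\chi=1$ on $[0,2\eta]$ and $\chi=0$ on $[\vartheta,\infty)$. Writing $\chi_j=\chi(M_j(y)/\rho)$ for $0\le j\le k$, together with $\chi_{-1}=0$ and $\chi_{k+1}=1$, define
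$$\Phi(y,\rho)=F^\circ+\sum_{j=0}^k\chi_j(F_j-F_{j+1})=\sum_{j=0}^{k+1}(\chi_j-\chi_{j-1})F_j.\tag{3.3}$$
The last expression is a convex combination.

*Curvature.* Substitute $y=V^Tx$ and $\rho=\rho(x)$, and differentiate with respect to $x$. Since $d_j\le\rho$, we have
$$\|\nabla\chi_j\|=O(\vartheta/d_j),\qquad\|\nabla^2\chi_j\|=O(\vartheta/d_j^2).$$
Moreover, $\chi_j$ is constant near points where $d_j=0$. By (3.2), the terms in the Hessian of (3.3) that contain derivatives of the cutoffs are $O(\vartheta)$. Its eigenvalues thus lie in $[\mu-\nu-O(\vartheta),\,L-\nu+O(\vartheta)]$ almost everywhere. For a suitable constant $C_1$, it follows that
$$f_V(x)=\tfrac\nu2\|x\|^2+(1-C_1\vartheta)\,\Phi\big(V^Tx,\rho(x)\big)\tag{3.4}$$
belongs to $\mathcal F_{\mu,L}$. On the support of $\chi_j$ we have $d_j=O(\vartheta\rho)$, so (3.2) also gives (3.1) when $\vartheta$ is small. We now fix $\vartheta$.

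*Hidden coordinates.* We claim that, for $0\le j\le k$,
$$d_j(y)\le\eta\rho\quad\Longrightarrow\quad\Phi(y,\rho)=\Phi(P_{j+1}y,\rho).\tag{3.5}$$
At both points $\chi_i=1$ for $i\ge j$. Hence (3.3) involves only $F_0,\dots,F_j$, each of which takes the same value at the two points.

It remains to compare $\chi_i$ for $i<j$. If $M_i(y)\le2\eta\rho$, then $\chi_i=1$ at both points, since deleting coordinates cannot increase $M_i$. Otherwise each deleted coordinate is at most $M_i(y)/2$ in absolute value. It then contributes nothing to the equation that defines $M_i$. This proves (3.5).

*Proof of (i).* Divide the evaluations into rounds $j=0,\dots,k$, each with at most $n-C\log n+1$ points. Adjoin the output to the last round.

At the start of round $j$, the map $V$ has been fixed on $K_j$ only, so that $P_jV^Tx$ is known for every $x$. During the round we answer with (3.4), using $P_jV^Tx$ in place of $V^Tx$. At its end we choose, one at a time, the columns $v$ of $V$ for the coordinates in $K_{j+1}$ but outside $K_j$. When $j=k$, we choose all the remaining columns. We require that

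- $v$ is a unit vector orthogonal to the earlier columns and to all points of round $j$;
- $|\langle v,x\rangle|\le\eta\|x\|/\sqrt D$ for all points $x$ of earlier rounds.

The first condition leaves a subspace of dimension $m\ge C\log n-D-2$. A uniformly random unit vector of this subspace violates the second with probability at most $2(k+1)n\exp(-m\eta^2/(2D))$. This is less than one if $C$ is large, so the choice is possible.

For the final $V$, every point $x$ of round $j$ satisfies $P_{j+1}V^Tx=P_jV^Tx$ and $d_j(V^Tx)\le\eta\rho(x)$. By (3.5), all our answers were the true values of $f_V$. The last choice of columns gives $V^Tx\in K_k$ for the output.

*Proof of (ii).* Number the evaluation points $x_0,\dots,x_{k-1}$, and call the output $x_k$. Answer at $x_j$ with the value and gradient of the function obtained from (3.4) by replacing $V^T$ with $P_{j+1}V^T$. Then $x_j$ depends on $V$ only through its restriction to $K_j$, and the other columns are uniformly distributed given that restriction. With probability tending to one, uniformly over methods, we therefore have $d_j(V^Tx_j)<\eta\rho(x_j)$ for all $j\le k$. On this event (3.5) holds near each evaluation point, so the run coincides with the run on $f_V$. $\Box$

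### 3.2 The exact error

We next exhibit a function for which no point of $K_k$ has error below $E_k$.

**Lemma 2** *For each $k\ge0$ there is a function $F$ on $\mathbf R^{k+1}$ that satisfies (A.1) and (A.2), and for which every point of $K_k$ has error at least $E_k$.*

**Proof.** By scaling, we may assume that $L-\mu=1$ and let the construction determine $R$. Put
$$\tau_j=1+\sqrt{\frac{1+A_j}{1+qA_j}}\quad(j<k).$$
Let $\tau_k=\frac12(1+\sqrt{1+2A_k})$ if $\mu=0$, and $\tau_k=\infty$ otherwise. Starting from $\omega_0=1$, define $\zeta_j>0$ and $a_j=\zeta_j/\tau_j$ by
$$\omega_j=(1+\mu)\zeta_j(a_j+\mu\zeta_j)\quad(j\le k),\qquad\omega_{j+1}=a_j(\zeta_j-a_j)\quad(j<k).$$
Then
$$\sum_{i<j}\zeta_i^2=(1-q)^2A_j\omega_j\qquad(j\le k).\tag{3.6}$$
Indeed, $1+\mu=1/(1-q)$, and the induction step is the identity
$$\frac{(1+qA_j)\tau_j^2+(1-q)A_j\tau_j}{\tau_j-1}=\big(\sqrt{1+qA_j}+\sqrt{1+A_j}\big)^2.$$

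Let $e_0,\dots,e_k$ be the coordinate vectors, and put $y_*=\sum_j\zeta_je_j$. For $j\le k$, define
$$s_j=-\mu\sum_{i\le j}\zeta_ie_i-a_je_j,\qquad c_j=\omega_j-\mu(1+\mu)\sum_{i\ge j}\zeta_i^2.$$
Set $s_{k+1}=-\mu y_*$ and $c_{k+1}=0$. Substitution gives
$$c_j-c_{j+1}\ge a_j(a_j+\mu\zeta_j)\qquad(j\le k),\tag{3.7}$$
with equality for $j<k$. With $\ell_j(p)=c_j+\langle s_j,p\rangle$, let
$$F(y)=\tfrac\mu2\|y\|^2+\min_p\Big[\max_{0\le j\le k+1}\ell_j(p)+\tfrac12\|y-p\|^2\Big].$$
The second term is a Moreau envelope. Hence $F\in\mathcal F_{\mu,1+\mu}$ and $\nabla F(y)=\mu y+y-p$, where $p$ attains the minimum.

Suppose that $y\in\operatorname{span}(e_0,\dots,e_{j-1})$, and solve the inner problem using only $\ell_0,\dots,\ell_j$. The solution is $p=y-s$, where $s$ is a convex combination of $s_0,\dots,s_j$. Thus $p_j\le a_j+\mu\zeta_j$, and all later coordinates of $p$ vanish. For $i>j$, (3.7) gives
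$$\ell_i(p)-\ell_j(p)=c_i-c_j+a_jp_j\le0.$$
So $p$ also solves the full inner problem, and $\nabla F(y)\in\operatorname{span}(e_0,\dots,e_j)$. By induction, $y_k=0$ on $K_k$.

At $p=(1+\mu)y_*$ all the $\ell_j$ are equal, and $y_*-p=s_{k+1}$. This $p$ therefore solves the inner problem for $y_*$, and $\nabla F(y_*)=0$. We take $R=\|y_*\|$.

If $\mu>0$, then (3.6) gives $R^2=(1+qA_k)\zeta_k^2$. The squared distance from $y_*$ to $K_k$ is at least $\zeta_k^2=E_k$.

If $\mu=0$, then $F(y_*)=0$. Keeping only $\ell_k$ shows that, on $K_k$,
$$F\ge c_k-\tfrac12a_k^2=(\tau_k-\tfrac12)a_k^2.$$
Since $A_k=2\tau_k(\tau_k-1)$, equation (3.6) gives $R^2=\tau_k^2(2\tau_k-1)a_k^2$. The error is thus at least $R^2/(2\tau_k^2)=E_k$. $\Box$

**Theorem 3** *Consider the functions satisfying (A.1) and (A.2), and fix $k\ge0$ and $\epsilon>0$. There is a constant $C$ such that the following statements hold for all large $n$.*

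*(i) Some finite-difference method that uses $k(n+1)$ values has worst-case error at most $(1+\epsilon)E_k$.*

*(ii) Every deterministic method that uses at most $(k+1)(n-C\log n)$ values has worst-case error at least $(1-\epsilon)E_k$.*

*(iii) Every randomized method that evaluates $f$ and $\nabla f$ at $k$ points has worst-case expected error at least $(1-\epsilon)E_k$.*

*In particular, if $t>0$ is not an integer, the optimal error of deterministic methods with $\lfloor tn\rfloor$ values tends to $E_{\lfloor t\rfloor}$.*

**Proof.** Forward differences with step $\delta$ give the gradient to within $L\delta\sqrt n/2$. As $\delta\to0$, the methods of Section 2.1 with these gradients converge to their exact versions, uniformly over the class. This proves (i).

For the lower bounds, take $F$ from Lemma 2 with a slightly smaller radius. If $\mu=0$, replace it with $(1-\delta)F+\delta\frac L2\|\cdot\|^2$ for a small $\delta>0$. This preserves the class and the Krylov spaces, and the new minimizer has norm at most $\|y_*\|$. The bound on the error over $K_k$ decreases by $O(\delta)$.

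In both cases $F_V$ is now strongly convex, with a modulus independent of $n$ and $V$. Let the tolerance in Theorem 1 tend to zero. By (3.1), the minimizers and the minimum of $f_V$ converge to those of $F_V$, uniformly in $n$ and $V$. In particular, $f_V$ eventually satisfies (A.2). Outputs outside a sufficiently large fixed ball have error above $E_k$. Inside that ball, the errors for $f_V$ converge uniformly to those for $F_V$. The error of $x$ for $F_V$ is at least that of $V^Tx$ for $F$, so the two parts of Theorem 1 give (ii) and (iii). $\Box$

Theorem 1 also applies to nonconvex problems, although there we only obtain the order of the cost.

**Corollary 4** *There is an absolute constant $c>0$ with the following property. Fix $L,\Delta,\epsilon>0$ with $cL\Delta\ge\epsilon^2$, and let $n$ be large. Suppose that a deterministic method finds a point with $\|\nabla f\|\le\epsilon$ for every $f\in\mathcal F_{-L,L}$ such that $f(0)-\inf f\le\Delta$. Then it needs at least $cnL\Delta/\epsilon^2$ values in the worst case.*

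**Proof.** For every $T$, Carmon et al. (2020) construct a smooth function $\bar F$ on $\mathbf R^T$ with the following properties. Its Hessian is bounded by an absolute constant $\ell$, its gradient is bounded, and $\bar F(0)-\inf\bar F\le12T$. Its space $K_j$ lies in the span of the first $j$ coordinate vectors. If $y_T=0$, then $|y_i|<1$ and $|\partial_i\bar F(y)|>1$ for some $i$.

Apply Theorem 1 to $F=\bar F+\frac14\|\cdot\|^2\in\mathcal F_{-\ell-1,\ell+1}$, with $\nu=\frac12$ and $k=T-1$. At the output we have
$$\|\nabla F_V(x)\|\ge\max\big[\tfrac12,\ \tfrac12\|x\|-\sup\|\nabla\bar F\|\big].$$
With a small tolerance, (3.1) gives $\|\nabla f_V(x)\|\ge\frac14$ and $f_V(0)-\inf f_V\le13T$. The result follows by passing to $L\lambda^2f_V(\cdot/\lambda)/(\ell+1)$, where $\lambda=5(\ell+1)\epsilon/L$ and $T=\lfloor\Delta(\ell+1)/(13L\lambda^2)\rfloor$. $\Box$

## 4 A randomized interpolation method

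The adversary of Theorem 1 hides each new direction in whatever part of the space has not yet been sampled. A random basis prevents this. We may then take a step after sampling only part of the basis, and sample the remainder at the new point.

We scale $f$ so that $L-\mu=1$, and use the constants
$$\alpha=0.4,\quad\beta=0.6,\quad r=0.72,\quad\theta_0=0.57,\quad\theta_1=0.515,\quad\kappa=\theta_0+\theta_1=1.085.$$
The method repeats the following procedure.

**Two-block interpolation sweep**

**Step 0: Initialization.** Points $w,z$, a parameter $\sigma>0$ and a sampling radius $\delta>0$ are given. Set
$$B=\tfrac12\sigma^2,\qquad B'=B+\theta_0\sigma,\qquad B''=B+\kappa\sigma.$$
Let $\phi=f-\frac\mu2\|\cdot-z\|^2$ and $D_d\phi(x)=[\phi(x+\delta d)-\phi(x)]/\delta$. Draw a new uniformly random orthonormal basis $e_1,\dots,e_n$, and let $m=\lfloor\alpha n\rfloor$.

**Step 1: Interpolate on the first block.** Set
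$$x=\frac{Bw+\theta_0\sigma z}{B'},\qquad u=\sum_{i\le m}D_{e_i}\phi(x)\,e_i.$$

**Step 2: Move, and interpolate on the second block.** Set
$$x'=\frac{B'(x-u/\alpha)+\theta_1\sigma z}{B''},\qquad v=\sum_{i>m}D_{e_i}\phi(x')\,e_i.$$

**Step 3: Measure the bias.** If $u=0$, set $\lambda=0$. Otherwise let $\lambda$ be the point of $[-3,3]$ closest to
$$\frac{\beta D_u\phi(x')-\alpha D_v\phi(x)}{\beta\|u\|^2}.$$

**Step 4: Update the iterates.** Set
$$s=v+(1-r)\lambda u,\qquad p=\Big(\frac{\theta_0}\alpha+\theta_1\lambda\Big)u+\frac{\theta_1}\beta v,$$
and return $w_+=x'-s$ and $z_+=z-\sigma p$.

**End of sweep**

We make three remarks on this procedure.

1. A sweep uses $n+4$ values. The vectors $u$ and $v$ are the slopes of linear interpolation models on complementary subspaces at different points. The sweep never forms a whole gradient.

2. The point $x'$ depends on the first block, so $v/\beta$ is a biased estimate of $\nabla\phi(x')$. We shall see that, to leading order, the bias is corrected by a multiple of $u$. Step 3 finds this multiple with two evaluations.

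3. The vector $p$ estimates a combination of two gradients with total weight $\kappa>1$. The analysis shows that the decrease in a sweep pays for $\|p\|^2$, just as the decrease in an optimal gradient method pays for one squared gradient.

## 5 Convergence analysis

We first analyze the limit $\delta=0$, in which $D_d\phi=\langle\nabla\phi,d\rangle$. In this section $C$ denotes absolute constants, and $n$ exceeds an absolute constant. Expectations in the two lemmas are conditional on $w$ and $z$.

Let $P$ be the projector onto the first block, and write
$$T=P-\alpha I,\quad g=\nabla\phi(x),\quad g'=\nabla\phi(x'),\quad\gamma=g'-\lambda u,\quad y=z-x_*.$$
Then $u=Pg$ and $v=(I-P)\gamma$. Let $\bar x$ be the point obtained from $x'$ by replacing $u/\alpha$ with $g$, and put
$$\bar g=\nabla\phi(\bar x),\qquad M=\|g\|+\|\bar g\|.$$
The quantities $g$, $\bar g$, $y$ and $M$ do not depend on $P$. The first lemma says that $\gamma$ behaves as if it did not depend on $P$ either.

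**Lemma 5** *Assume (A.1) and (A.2). Then $M/C\le\|g\|+\|\gamma\|\le CM$, and for $a,b\in\{g,\gamma\}$,*
$$\mathbf E|\langle Ta,b\rangle|\le\frac{CM^2}{\sqrt n},\qquad\mathbf E|\langle Ta,y\rangle|\le\frac{CM\|y\|}{\sqrt n}.$$

**Proof.** Put $\xi=Tg=u-\alpha g$. Since $\nabla\phi$ is 1-Lipschitz,
$$\|g'-\bar g\|\le\|\xi\|/\alpha.\tag{5.1}$$
Together with $|\lambda|\le3$, this proves the first assertion.

For a fixed unit vector $a$, the variable $\|Pa\|^2$ has a beta distribution with mean $m/n$ and variance $O(1/n)$. By polarization,
$$\mathbf E\langle Ta,b\rangle^2\le C\|a\|^2\|b\|^2/n\quad\text{for fixed }a,b.\tag{5.2}$$
If $g=0$, then $\gamma=\bar g$ is fixed and the lemma follows.

Otherwise let $e=g/\|g\|$ and $t=\|u\|^2/\|g\|^2$. Then
$$\xi=\|g\|\big[(t-\alpha)e+\sqrt{t(1-t)}\,e'\big],\tag{5.3}$$
where $e'$ is a uniformly random unit vector orthogonal to $g$. We show that $\gamma$ is nearly orthogonal to $e'$.

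The numerator in Step 3 equals $\langle g',\xi\rangle$, and the denominator equals $\langle u,\xi\rangle$. Hence $|\langle\gamma,\xi\rangle|$ is the distance from $\langle g',\xi\rangle$ to the interval $[-3\beta\|u\|^2,\,3\beta\|u\|^2]$. Suppose that $\frac13\le t\le\frac23$. Then
$$\|\xi\|^2/\alpha=(0.4+0.5t)\|g\|^2\le3\beta\|u\|^2,$$
so (5.1) gives $|\langle\gamma,\xi\rangle|\le|\langle\bar g,\xi\rangle|$. By (5.3),
$$|\langle\gamma,e'\rangle|\le|\langle\bar g,e'\rangle|+CM|t-\alpha|.$$
By (5.2), $\mathbf E(t-\alpha)^2\le C/n$, and the excluded values of $t$ have probability at most $C/n$. Therefore
$$\mathbf E\langle\gamma,e'\rangle^2\le CM^2/n,\qquad\mathbf E\langle y,e'\rangle^2\le C\|y\|^2/n,\qquad\langle g,e'\rangle=0.\tag{5.4}$$

Now condition on $u$. This fixes $x'$, $g'$ and $\xi$, and hence also $\lambda$ and $\gamma$. The plane spanned by $e$ and $e'$ is invariant under $P$. By rotational invariance, the restriction of $P$ to its orthogonal complement is a uniformly random projector of rank $m-1$. Applying (5.2) in that complement gives, for $a,b\in\{g,\gamma,y\}$,
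$$\mathbf E\big[|\langle Ta,b\rangle|\,\big|\,u\big]\le\|a\|\|b\|\Big(|t-\alpha|+\frac C{\sqrt n}\Big)+|\langle a,e'\rangle|\|b\|+\|a\||\langle b,e'\rangle|.$$
Taking expectations and using (5.4) completes the proof. $\Box$

We next define the potential. The function
$$h=f-f(x_*)-\tfrac\mu2\|\cdot-x_*\|^2$$
is convex, has a 1-Lipschitz gradient, and attains its minimum value 0 at $x_*$. By Nesterov (2004, Theorem 2.1.5), for all $a$ and $b$,
$$h(a)+\langle\nabla h(a),b-a\rangle+\tfrac12\|\nabla h(a)-\nabla h(b)\|^2\le h(b).\tag{5.5}$$
With $c=\frac12-\frac r4=0.32$, let
$$H(w)=\sup_a\big[h(a)+\langle\nabla h(a),w-a\rangle+c\|\nabla h(a)\|^2\big].$$
Taking $a=w$ shows that $H\ge h\ge0$. Applying (5.5) and maximizing the resulting quadratic in $\nabla h(a)$ gives, for all $b$ and $s$,
$$H(b-s)\le h(b)-\tfrac12\|\nabla h(b)\|^2+\tfrac1r\|\nabla h(b)-s\|^2.\tag{5.6}$$

**Lemma 6** *Assume (A.1) and (A.2). If $n$ and $\sigma$ exceed suitable absolute constants, then*
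$$\mathbf E\big[B''H(w_+)+\tfrac12\|z_+-x_*\|^2\big]\le BH(w)+\tfrac12\Big(1-2\kappa\sigma\mu+C\sigma^2\mu^2+\frac Cn\Big)\|y\|^2.$$

**Proof.** Write $G=\nabla h(x)=g-\mu y$ and $G'=\nabla h(x')=g'-\mu y$.

Use the definition of $H(w)$ at $a=x$, with weight $B$, and (5.5) at $(x,x_*)$, with weight $\theta_0\sigma$. By the choice of $x$ in Step 1,
$$B'h(x)\le BH(w)+\theta_0\sigma\langle G,y\rangle-cB'\|G\|^2.$$
Next use (5.5) at $(x',x)$ and at $(x',x_*)$, with weights $B'$ and $\theta_1\sigma$. By Step 2,
$$B''h(x')\le B'h(x)+\theta_1\sigma\langle G',y\rangle-B'\big[\tfrac1\alpha\langle G',u\rangle+\tfrac12\|G-G'\|^2\big].$$
Finally, (5.6) gives
$$B''H(w_+)\le B''h(x')-B''\big[\tfrac12\|G'\|^2-\tfrac1r\|G'-s\|^2\big].$$

Add these three inequalities. In their last terms, replace $B',B''$ with $B$, and $G,G'$ with $g,g'$. We obtain
$$B''H(w_+)\le BH(w)+\sigma\langle\theta_0G+\theta_1G',y\rangle-BQ+C\big(\sigma M^2+B\mu M\|y\|+B\mu^2\|y\|^2\big),\tag{5.7}$$
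where
$$Q=c\|g\|^2+\tfrac1\alpha\langle g',u\rangle+\tfrac12\|g-g'\|^2+\tfrac12\|g'\|^2-\tfrac1r\|g'-s\|^2.$$

Step 4 gives
$$\tfrac12\|z_+-x_*\|^2=\tfrac12\|y\|^2-\sigma\langle p,y\rangle+B\|p\|^2\tag{5.8}$$
and
$$p=\theta_0G+\theta_1G'+\kappa\mu y+\frac{\theta_0}\alpha Tg-\frac{\theta_1}\beta T\gamma.\tag{5.9}$$

It remains to compare $Q$ with $\|p\|^2$. Substitute
$$g'=\gamma+\lambda Pg,\qquad g'-s=P(\gamma+r\lambda g).$$
Let $\simeq$ denote equality up to bounded multiples of $\langle Ta,b\rangle$ with $a,b\in\{g,\gamma\}$. Then
$$\begin{aligned}
\tfrac1\alpha\langle g',u\rangle-\langle g',g\rangle&\simeq\beta\lambda\|g\|^2,\\
\|g'\|^2&\simeq\|\gamma\|^2+2\alpha\lambda\langle\gamma,g\rangle+\alpha\lambda^2\|g\|^2,\\
\tfrac1r\|g'-s\|^2&\simeq\tfrac\alpha r\|\gamma\|^2+2\alpha\lambda\langle\gamma,g\rangle+\alpha r\lambda^2\|g\|^2.
\end{aligned}$$
The terms in $\langle\gamma,g\rangle$ cancel, so that
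$$Q\simeq(0.82+0.6\lambda+0.112\lambda^2)\|g\|^2+\tfrac49\|\gamma\|^2.$$
Since $u$ and $v$ are orthogonal,
$$\|p\|^2\simeq(0.81225+0.5871\lambda+0.10609\lambda^2)\|g\|^2+\frac{0.265225}{0.6}\|\gamma\|^2.$$

In the difference $Q-\|p\|^2$, the coefficient of $\|\gamma\|^2$ exceeds $0.002$. The coefficient of $\|g\|^2$ is
$$0.00775+0.0129\lambda+0.00591\lambda^2\ \ge\ 0.00775-\frac{0.0129^2}{4(0.00591)}\ >\ 0.0007.$$
By Lemma 5, there is thus an absolute constant $c_0>0$ such that $\mathbf E[Q-\|p\|^2]\ge c_0M^2$ for large $n$.

Add (5.7) and (5.8), and use (5.9) and Lemma 5. The expectation in the statement is at most
$$BH(w)+\big(\tfrac12-\kappa\sigma\mu\big)\|y\|^2-c_0BM^2+C\Big(\sigma M^2+B\mu M\|y\|+B\mu^2\|y\|^2+\frac{\sigma M\|y\|}{\sqrt n}\Big).$$
For large $\sigma$ we have $C\sigma\le c_0B/2$. Maximizing the remaining expression over $M$ then gives the result. $\Box$

We now specify the complete method, which starts from $w=z=0$ and performs $k$ iterations.

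If $\mu=0$, it begins with a fixed number $k_0$ of finite-difference iterations. For $j=0,\dots,k_0-1$, these compute the gradient $g$ at $x=(jw+z)/(j+1)$ and set $w\leftarrow x-g$ and $z\leftarrow z-g$. The remaining iterations are sweeps. The first has $\sigma=\sqrt{2k_0}$, and after each sweep we set $\sigma\leftarrow\sqrt{\sigma^2+2\kappa\sigma}$. The output is $w$.

If $\mu>0$, all iterations are sweeps with $\sigma=\mu^{-1/2}$, and the output is $z$.

**Theorem 7** *There are absolute constants $C$, $k_0$ and $q_0>0$ with the following property. Assume (A.1) and (A.2), and let $\delta>0$ be sufficiently small, depending only on $n,k,q$ and $R$. The method uses at most $k(n+4)$ values and satisfies these bounds.*

*(i) If $q=0$, $n\ge C$ and $k>k_0$, then*
$$\mathbf E f(w)-f(x_*)\le0.85\,e^{Ck/n}\frac{LR^2}{(k-k_0)^2}.$$

*(ii) If $0<q\le q_0$ and $n\ge C/\sqrt q$, then*
$$\mathbf E\|z-x_*\|^2\le\frac Cq\big(1-2.16\sqrt q\big)^kR^2.$$

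**Proof.** First let $\delta=0$.

Suppose that $\mu=0$. In initial iteration $j$, the first inequality in the proof of Lemma 6, taken with weights $j$ and 1, gives
$$(j+1)h(x)\le jH(w)+\langle g,z-x_*\rangle.$$
By (5.6), $H(x-g)\le h(x)-\frac12\|g\|^2$. Hence $jH(w)+\frac12\|z-x_*\|^2$ does not increase during the initial iterations. The first sweep therefore starts with
$$BH(w)+\tfrac12\|z-x_*\|^2\le\tfrac12R^2.$$

The value of $B$ in each sweep is the value of $B''$ in the preceding one. By Lemma 6, each sweep multiplies the expectation of this potential by at most $1+C/n$. The increment $\sqrt{\sigma^2+2\kappa\sigma}-\sigma$ tends to $\kappa$ as $\sigma\to\infty$, so it always exceeds $1.0848$ if $k_0$ is large. At the end we thus have
$$\mathbf Eh(w)\le\mathbf EH(w)\le\frac{e^{Ck/n}R^2}{\sigma^2}\le0.8498\,e^{Ck/n}\frac{R^2}{(k-k_0)^2}.$$

Suppose now that $\mu>0$, and consider
$$W=B''H(w)+\tfrac12\|z-x_*\|^2.$$
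Taking $b=s=0$ in (5.6) gives $H(0)\le2R^2$, so initially $W\le CR^2/q$. By Lemma 6, each sweep multiplies $\mathbf EW$ by at most
$$\max\Big[\frac1{1+2\kappa\sqrt\mu},\ 1-2\kappa\sqrt\mu+C\mu+\frac Cn\Big].$$
Since $\mu=q/(1-q)$ and $2\kappa=2.17$, this factor is at most $1-2.16\sqrt q$ under the conditions of (ii).

Finally, we pass to $\delta>0$. Normalize $f$ so that $f(x_*)=0$. By the Arzelà–Ascoli theorem, the functions satisfying (A.1) and (A.2) then form a compact set for locally uniform convergence of values and gradients. The difference quotients are jointly continuous in $f$, the points, the direction and $\delta\in[0,1]$. The coefficient $\lambda$ enters only through $\lambda u$, which is continuous even at $u=0$ because $|\lambda|\le3$. The final error is therefore a continuous function of $f$, $\delta$ and the random bases, on a compact set. It converges uniformly as $\delta\to0$, and the margins in the two bounds absorb the difference. $\Box$

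Theorems 3 and 7 together give the separation announced in the introduction.

**Corollary 8** *Consider the functions satisfying (A.1) and (A.2), with a fixed $q\in[0,q_0]$. For every sufficiently large $k$, and every $n$ that is sufficiently large in terms of $k$, the following statements hold.*

*(i) The method of Theorem 7 has worst-case expected error below $0.86E_k$, and uses at most $k(n+4)$ values.*

*(ii) Every deterministic method with the same budget has worst-case error at least $0.99E_k$. The same lower bound holds in expectation for every randomized method that evaluates $f$ and $\nabla f$ at $k$ points.*

*If $0<q\le q_0$, the factor $0.86$ may be replaced by one that decreases geometrically in $k$.*

**Proof.** For fixed $k$ and large $n$, we have $k(n+4)\le(k+1)(n-C\log n)$, where $C$ is the constant of Theorem 3. That theorem then gives (ii). The remaining assertions follow from Theorem 7 and (2.2), since $(1-\sqrt q)^2\ge1-2\sqrt q$. $\Box$

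## 6 Conclusions and perspectives

For smooth convex problems in high dimension, the worst-case answer to Powell's question depends on randomization. A deterministic method gains nothing asymptotically from its choice of models, its management of the interpolation set or its reuse of earlier values. Finite differences already attain the optimal error. A randomized method can do strictly better by acting on part of a gradient before sampling the rest. We proved this for the whole class of smooth convex functions, and for strongly convex functions that are sufficiently ill-conditioned.

These results have limits. They assume exact values, and the dimensions and budgets required by the proofs are very large. The lower bounds keep the number of gradients fixed as $n$ grows, so they say nothing about the superlinear rates in fixed dimension that first suggested Powell's remark. The saving that we prove is about 8% of the evaluations, and we do not claim that it is optimal. For $q=0$, the lower bound of Dorn et al. (2026) shows that no method can save more than a constant factor in this regime.

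Three questions remain open. The first is the exact optimal constant for randomized methods, for which sweeps with more than two blocks are a natural starting point. The second is whether the separation holds for every condition number. The third is whether it holds for the nonconvex problems considered by Conn, Scheinberg and Toint.

## References

[Carmon et al., 2020] Y. Carmon, J. C. Duchi, O. Hinder and A. Sidford. Lower bounds for finding stationary points I. *Mathematical Programming*, 184:71–120, 2020.

[Chaudhry and Scheinberg, 2025] A. Chaudhry and K. Scheinberg. On complexity of model-based derivative-free methods. arXiv:2510.14935, 2025.

[Chaudhry, Scheinberg and Sun, 2026] A. Chaudhry, K. Scheinberg and S. Sun. Powell-style model-based derivative-free optimization with complexity guarantees. arXiv:2609.09441, 2026.

[Conn, Scheinberg and Toint, 1996] A. R. Conn, K. Scheinberg and Ph. L. Toint. On the convergence of derivative-free methods for unconstrained optimization. Report 96/10, Department of Mathematics, FUNDP, Namur, 1996.

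[Donoho, Maleki and Montanari, 2009] D. L. Donoho, A. Maleki and A. Montanari. Message-passing algorithms for compressed sensing. *Proceedings of the National Academy of Sciences*, 106:18914–18919, 2009.

[Dorn et al., 2026] Y. Dorn, D. Dvinskikh, T. Loginov, O. Osmanov, A. Shestakov, N. Tupitsa and A. Gasnikov. Lower bounds for gradient-free convex optimization and convex-concave saddle-point problems. arXiv:2610.00345, 2026.

[Drori, 2017] Y. Drori. The exact information-based complexity of smooth convex minimization. *Journal of Complexity*, 39:1–16, 2017.

[Drori and Taylor, 2022] Y. Drori and A. Taylor. On the oracle complexity of smooth strongly convex minimization. *Journal of Complexity*, 68:101590, 2022.

[Kerger, 2026] P. Kerger. Closing the oracle-complexity gap in derivative-free convex optimization: a near-quadratic lower bound from exact function values. arXiv:2607.13335, 2026.

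[Kim and Fessler, 2016] D. Kim and J. A. Fessler. Optimized first-order methods for smooth convex minimization. *Mathematical Programming*, 159:81–107, 2016.

[Nemirovski and Yudin, 1983] A. S. Nemirovski and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Nesterov, 2004] Yu. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[Nesterov and Spokoiny, 2017] Yu. Nesterov and V. Spokoiny. Random gradient-free minimization of convex functions. *Foundations of Computational Mathematics*, 17:527–566, 2017.

[Powell, 1974] M. J. D. Powell. Unconstrained minimization algorithms without computation of derivatives. *Bollettino della Unione Matematica Italiana*, 9:60–69, 1974.

[Taylor and Drori, 2023] A. Taylor and Y. Drori. An optimal gradient method for smooth strongly convex minimization. *Mathematical Programming*, 199:557–594, 2023.

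[Van Scoy, Freeman and Lynch, 2018] B. Van Scoy, R. A. Freeman and K. M. Lynch. The fastest known globally convergent first-order method for minimizing strongly convex functions. *IEEE Control Systems Letters*, 2:49–54, 2018.

[Woodworth and Srebro, 2017] B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

[Wu et al., 2026a] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Near-optimal deterministic exact-value complexity for smooth convex optimization. arXiv:2609.18230, 2026.

[Wu et al., 2026b] W. Wu, H. Zhang, C. Zhang, Y. Li, C. Zheng, C. Fang, H. Li and Z. Lin. Near-optimal exact-value zeroth-order complexity for smooth strongly convex optimization. arXiv:2609.18728, 2026.

[Xia and Yuan, 2026] Y. Xia and X.-T. Yuan. On global joint lower bounds in zeroth-order nonconvex optimization. arXiv:2610.19652, 2026.
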